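# On the Optimal Sample Complexity of an Interior-Point Newton Method for Smooth Nonlinear Programming with Sampled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we determine how many samples are needed to find, with probability 3/4, an $\epsilon$-KKT point of a nonconvex program with equality and nonnegativity constraints. The objective is bounded below. It and the equality constraints have Lipschitz derivatives and are seen only through unbiased samples of bounded variance.

From a strictly feasible start and under a standard regularity condition, the dimension-free complexity is $\Theta(\epsilon^{-4})$. It is $\Theta(\epsilon^{-3})$ if the sampled derivatives are mean-square Lipschitz. These are the rates of unconstrained minimization. With no constraint qualification, the two rates become $\Theta(\epsilon^{-7})$ and $\Theta(\epsilon^{-5})$.

The upper bounds are attained by an interior-point Newton method suggested by the quasi-central path of Argáez and Tapia. When the regularity condition holds globally, the method may start from any positive point.

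**Key words:** Interior-Point, Quasi-Central Path, Nonlinear Programming, Expectation Constraints, Sample Complexity.

## 1 Introduction

Argáez and Tapia [2] globalize the primal-dual Newton method of El-Bakry et al. [9]. They seek a merit function whose decrease reflects real progress, and a notion of centrality that demands little far from a solution. For a perturbation parameter $\mu$, their neighborhood ignores the gradient of the Lagrangian and allows a constraint error of order $\sqrt\mu$. We show that this scaling leads to optimal methods when the objective and the constraints are expectations that can only be sampled.

Without constraints, a gradient of norm $\epsilon$ costs $\Theta(\epsilon^{-4})$ samples under bounded variance, and $\Theta(\epsilon^{-3})$ under mean-square smoothness [4, 10]. Up to logarithms, these rates have been reached for regular constraints that are known exactly [8, 15]. Exact constraints are also assumed in the stochastic interior-point methods of [7, 11] and in the objective-function-free method of [12].

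For sampled nonlinear constraints, the best general bounds known to us are larger by a factor $\epsilon^{-2}$.

- Under mean-square smoothness and a regularity condition like ours, Li et al. [13] and Alacaoglu and Wright [1] use about $\epsilon^{-5}$ samples.
- For weakly convex inequalities under Slater-type conditions, Boob, Deng and Lan [5] use $O(\epsilon^{-6})$ samples. Liu and Xu [14] reduce the subgradient samples to $O(\epsilon^{-4})$, but still use $O(\epsilon^{-6})$ constraint values.
- In the related composite problem, the prox-linear method of Zhang and Xiao [20] uses $O(\epsilon^{-3})$ Jacobians and $O(\epsilon^{-5})$ values.

For equality constraints alone, we recall an announced $O(\epsilon^{-3})$ bound under the stronger hypotheses of Lipschitz second derivatives and a uniformly full-rank Jacobian [6].

We close the gap for smooth problems and also find the exact dependence on the conditioning of the constraints. Let $\kappa\in[1,\infty]$ be the condition number of Section 2.2, where $\kappa=\infty$ means that no constraint qualification is assumed. From a strictly feasible start, the number of samples necessary and sufficient for success with probability 3/4 is

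$$\Theta\big(\min\{\kappa,\epsilon^{-1}\}^3\,\epsilon^{-4}\big)\quad\text{under bounded variance},$$

$$\Theta\big(\min\{\kappa,\epsilon^{-1}\}^2\,\epsilon^{-3}\big)\quad\text{under mean-square smoothness}.$$

In the first case, with the regularity constants fixed, our method uses only $O(\epsilon^{-2})$ constraint values. It samples all of them at the starting point.

The idea is the following. An iteration gains about $\epsilon^2$ in an exact penalty function. Certifying that gain at every iteration seems to require the constraints to accuracy $\epsilon^2$, which costs $\epsilon^{-4}$ samples. Our merit function contains instead a *carried estimate* of the constraints, which moves exactly as the linearized equations predict. We reset the estimate only once in about $\epsilon^{-1}$ iterations. By then the accumulated gain is of order $\epsilon$, and this pays for a reset of accuracy $\epsilon$. With $\mu\approx\epsilon^2$, this accuracy is the tolerance $\sqrt\mu$ of [2].

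Several ingredients are borrowed. Linear extrapolation of an estimated inner function appears in compositional optimization [18, 20]. The recursive derivative estimator is that of [10, 17]. Integration of sampled derivatives along a step is used, one order higher, in [3]. The damping comes from [16] and the dual regularization from [19]. The main lower bounds are obtained by reduction from [4].

Section 2 states the problem. Sections 3 and 4 treat the merit function and the Newton step, and Section 5 gives the algorithm. The upper bounds are proved in Section 6 and the lower bounds in Section 7.

## 2 The sampled nonlinear program

### 2.1 Formulation

We consider

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. General inequalities take this form after slack variables are added. Norms are Euclidean for vectors and Frobenius for matrices. We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e=(1,\dots,1)^T$, and

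$$\ell(x,y,z)=f(x)+h(x)^Ty-x^Tz,\qquad D(x)=(\nabla f(x),\nabla h(x))\in\mathbb R^{n\times(1+m)}.$$

**Definition 2.1** *A triple $(x,y,z)$ with $(x,z)\ge0$ is an $\epsilon$-KKT point if*

$$\|\nabla_x\ell(x,y,z)\|\le\epsilon,\qquad\|h(x)\|\le\epsilon,\qquad x^Tz\le\epsilon .$$

### 2.2 Standard assumptions

The following three assumptions hold throughout, with known positive constants $L,\Delta_0,\sigma$ and a known $h_0\ge0$.

**A2.1:** (Smoothness) $\|D(x)-D(x')\|\le L\|x-x'\|$ for all $x,x'\ge0$.

**A2.2:** (Starting point) We are given $x_0>0$ with $f(x_0)-\inf_{x\ge0}f(x)\le\Delta_0$ and $\|h(x_0)\|\le h_0$.

**A2.3:** (Sampling) A query at $x\ge0$ draws a fresh independent seed $\xi$. It returns either a *value sample* $\hat h(x,\xi)$ or a *derivative sample* $\hat D(x,\xi)=(\hat g(x,\xi),\hat A(x,\xi))$. These have means $h(x)$ and $D(x)$, and mean squared errors at most $\sigma^2$.

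The next two assumptions are used only where stated.

**A2.4:** (Mean-square smoothness) A query may evaluate $\hat D$ at two points with one seed, which counts as two samples, and

$$\mathbb E\|\hat D(x,\xi)-\hat D(x',\xi)\|^2\le L^2\|x-x'\|^2 .$$

**A2.5:** (Regularity) There are $G,\nu>0$ and $r\in(0,\infty]$ such that, whenever $x\ge0$ and $\|h(x)\|\le r$, we have $\|\nabla f(x)\|\le G$ and

$$\|\nabla h(x)h(x)-z\|\ge\nu\|h(x)\|\quad\text{for all } z\ge0\text{ with }x^Tz=0 .$$

We call $\kappa=G/\nu$ the condition number. The next proposition relates A2.5 to the classical constraint qualification.

**Proposition 2.1** *Suppose that $\{x\ge0:\|h(x)\|\le r_0\}$ is compact for some $r_0>0$, and that the Mangasarian–Fromovitz condition holds at every feasible point. Then A2.5 holds for some $G,\nu,r>0$.*

**Proof.** Compactness gives $G$. Suppose that the second condition fails with $r=\nu=1/i$ for all large $i$. Then there are $x^i,z^i\ge0$ and unit vectors $y^i$ such that

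$$h(x^i)\to0,\qquad (x^i)^Tz^i=0,\qquad\nabla h(x^i)y^i-z^i\to0 .$$

A subsequence converges to a feasible $x$, a unit vector $y$, and $z\ge0$ with $x^Tz=0$ and $\nabla h(x)y=z$. This contradicts the Mangasarian–Fromovitz condition. $\diamond$

### 2.3 The quasi-central path

For $\mu>0$, the perturbed KKT conditions are

$$\nabla_x\ell(x,y,z)=0,\qquad h(x)=0,\qquad XZe=\mu e,\qquad(x,z)>0 .$$

The quasi-central path of [2] is obtained by dropping the first equation. Its neighborhoods are

$$\|h(x)\|^2+\sum_i\frac{(x_iz_i-\mu)^2}{x_iz_i}\le\gamma\mu . \tag{2.2}$$

We take every Newton step from a pair that satisfies $XZe=\mu e$. The method never tests the gradient of the Lagrangian of (2.1), and never evaluates $f$.

## 3 A merit function with a carried constraint estimate

Fix $\rho\ge1$ and $\eta,\mu>0$, and put $\bar z=\mu X_0^{-1}e$.

**Definition 3.1** *For $x>0$ and $c\in\mathbb R^m$, our merit function is*

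$$\Psi(x,c)=f(x)+\rho\,p(c)+\phi(x),$$

*where*

$$p(c)=\sqrt{\|c\|^2+\eta^2},\qquad\phi(x)=\bar z^T(x-x_0)-\mu\sum_i\ln\frac{x_i}{(x_0)_i}.$$

The vector $c$ is the carried estimate of $h(x)$. Up to a constant, $\phi$ is the complementarity potential of [2] evaluated at $(x,\bar z)$.

**Proposition 3.1** *We have $\phi\ge0$ and $\phi(x_0)=0$. The function $p$ is 1-Lipschitz, and*

$$\max\{\|c\|,\eta\}\le p(c)\le\|c\|+\eta,\qquad p(c')\le p(c)+\frac{\|c'\|^2-\|c\|^2}{2p(c)} . \tag{3.1}$$

**Proof.** The function $\phi$ is a sum of terms $\mu(t-1-\ln t)\ge0$, with $t=x_i/(x_0)_i$. The number $p(c)$ is the norm of the vector $(c,\eta)$, which gives the Lipschitz property and the first two inequalities. The last inequality follows from concavity of the square root. $\diamond$

## 4 Descent along the Newton direction

Let $x_k>0$, and let $(g,A)$ and $c_k$ be estimates of $D(x_k)$ and $h(x_k)$. For $M>0$, consider the convex model

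$$m_k(x)=g^T(x-x_k)+\frac M2\|x-x_k\|^2+\rho\,p\big(c_k+A^T(x-x_k)\big)-\mu\sum_i\ln x_i .$$

At a point $x>0$, put $c=c_k+A^T(x-x_k)$ and $\delta=p(c)/\rho$, and solve

$$\begin{pmatrix}MI&A&-I\\A^T&-\delta I&0\\\mu X^{-1}&0&X\end{pmatrix}\begin{pmatrix}\Delta x\\y\\z\end{pmatrix}=\begin{pmatrix}-g-M(x-x_k)\\-c\\\mu e\end{pmatrix}. \tag{4.1}$$

This is the primal-dual Newton system at the pair $(x,\mu X^{-1}e)$, written for the new multipliers. It uses estimated data, the Hessian approximation $MI$, and the regularization $\delta$. Its last two rows give

$$y=\frac{c+A^T\Delta x}{\delta},\qquad z=\mu X^{-1}(e-X^{-1}\Delta x). \tag{4.2}$$

The first row then becomes

$$H\Delta x=-\nabla m_k(x),\qquad H=MI+\delta^{-1}AA^T+\mu X^{-2}.$$

Hence (4.1) has a unique solution, whatever the rank of $A$. Define $\lambda=(\Delta x^TH\Delta x/\mu)^{1/2}$.

**Theorem 4.1** *If $\lambda>1/2$ and $\alpha=1/(1+\lambda)$, then $x+\alpha\Delta x>0$ and*

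$$m_k(x+\alpha\Delta x)\le m_k(x)-\mu/12 .$$

**Proof.** We have $\alpha\|X^{-1}\Delta x\|\le\alpha\lambda<1$, so the new point is positive. Apply the last inequality in (3.1) to the penalty term. To each logarithm apply

$$-\ln(1+t)\le-t+\frac{t^2}{2(1-|t|)},\qquad|t|<1 .$$

Since $\nabla m_k(x)^T\Delta x=-\mu\lambda^2$ and $1-\alpha\lambda=\alpha$, we obtain

$$m_k(x+\alpha\Delta x)-m_k(x)\le-\alpha\mu\lambda^2+\frac{\alpha^2\mu\lambda^2}{2(1-\alpha\lambda)}=-\frac{\mu\lambda^2}{2(1+\lambda)}\le-\frac\mu{12}.\qquad\diamond$$

**Lemma 4.1** *If $\lambda\le1/2$, then $z>0$ and*

$$\|XZe-\mu e\|\le\frac\mu2, \tag{4.3}$$

$$\|g+Ay-z\|\le M\|x-x_k\|+\frac12\sqrt{M\mu}, \tag{4.4}$$

$$\Big\|y-\frac{\rho c}{p(c)}\Big\|\le\frac12\sqrt{\frac{\mu\rho}{p(c)}} . \tag{4.5}$$

**Proof.** Each of $\mu\|X^{-1}\Delta x\|^2$, $M\|\Delta x\|^2$ and $\|A^T\Delta x\|^2/\delta$ is at most $\mu/4$. Insert these bounds in (4.2) and in the first row of (4.1). $\diamond$

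## 5 The sampled interior-point Newton algorithm

### 5.1 Parameters

Given $\rho\ge1$ and an accuracy $\eta>0$, set

$$q=\Big\lceil\frac L\eta\Big\rceil,\qquad T=\Big\lceil\frac{\Delta_0/\rho+h_0}{\eta}\Big\rceil,\qquad B=\Big\lceil\frac{\sigma^2}{\eta^2}\Big\rceil,$$

$$K=qT,\qquad\bar L=q\eta,\qquad R=T\eta,\qquad M=26\rho\bar L .$$

The method runs $T$ *epochs* of $q$ iterations each. Choose any

$$0<\mu\le\bar\mu:=\frac{\rho\eta}{\max\{q,\,T,\,n,\,\|X_0^{-1}e\|\}} .$$

These choices give

$$\bar L\ge L,\qquad R\ge\max\{\eta,\ \Delta_0/\rho+h_0\},\qquad K\eta^2=\bar LR, \tag{5.1}$$

$$\mu\le\frac{\rho\eta^2}{\bar L},\qquad\mu\le\frac{\rho\eta^2}{R},\qquad n\mu\le\rho\eta,\qquad\|\bar z\|\le\rho\eta . \tag{5.2}$$

### 5.2 Two sampling schemes

Write $d_k=x_{k+1}-x_k$. Each iteration needs an estimate $D_k=(g_k,A_k)$ of $D(x_k)$. Each epoch $j=0,\dots,T-1$ needs one estimate $\tilde h_j$ of $h(x_{jq})$. All seeds below are fresh.

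**Scheme I.** Let $D_k$ be the mean of $B$ derivative samples at $x_k$. Let $\tilde h_0$ be the mean of $B$ value samples at $x_0$. With $b=T\lceil B/q\rceil$, put

$$\tilde h_j=\tilde h_0+\sum_{k<jq}\ \frac1b\sum_{i=0}^{b-1}\hat A\Big(x_k+\frac ib\,d_k,\ \xi_{k,i}\Big)^Td_k .$$

This scheme uses $B$ value samples. It uses at most $K(B+b)\le qTB+T^2(B+q)$ derivative samples.

**Scheme II** (requires A2.4). If $k=jq$, let $D_k$ and $\tilde h_j$ be means of $B$ samples at $x_k$. Otherwise put

$$D_k=D_{k-1}+\frac1q\sum_{i=1}^q\big[\hat D(x_k,\xi_{k,i})-\hat D(x_{k-1},\xi_{k,i})\big].$$

This scheme uses at most $2T(B+q^2)$ samples in all.

### 5.3 Statement of the algorithm

**Algorithm 5.1**

**Step 0.** Choose $\rho$, $\eta$, $\mu$ and a sampling scheme.

**Step 1.** For $k=0,1,\dots,K-1$, carry out Substeps 1.1 and 1.2 and then Steps 2 and 3.

- **1.1** (Derivatives) Form $D_k=(g_k,A_k)$.
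- **1.2** (Reset or carry) If $k=jq$ for some $j$, set $c_k=\tilde h_j$. Otherwise set $c_k=c_{k-1}^+$.

**Step 2.** (INNER LOOP) Set $x=x_k$.

- **2.1** Solve (4.1) with $(g,A)=(g_k,A_k)$, and compute $\lambda$.
- **2.2** If $\lambda>1/2$, replace $x$ by $x+\Delta x/(1+\lambda)$ and go to 2.1.

**Step 3.** Set $v_{k+1}=(x_{k+1},y_{k+1},z_{k+1})=(x,y,z)$ and $c_k^+=c_k+A_k^Td_k$.

**Step 4.** Draw $\iota$ uniformly from $\{0,\dots,K-1\}$, independently of the samples, and return $v_{\iota+1}$.

**Remark 5.1** The inner loop draws no samples. It terminates by Theorem 4.1, because $m_k$ is bounded below. If it takes $N_k$ damped steps, then $m_k(x_{k+1})\le m_k(x_k)-\mu N_k/12$. In terms of $\phi$, this reads

$$\rho p(c_k^+)+\phi(x_{k+1})+\frac M2\|d_k\|^2+\frac{\mu N_k}{12}\le\rho p(c_k)+\phi(x_k)+(\bar z-g_k)^Td_k . \tag{5.3}$$

## 6 Global convergence and sample complexity

### 6.1 Preliminary estimates

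Define

$$E_k=D_k-D(x_k),\qquad w_j=\|\tilde h_j-h(x_{jq})\|,\qquad S=\bar L\sum_{k<K}\mathbb E\|d_k\|^2 .$$

**Lemma 6.1** *Under either scheme, $S$ is finite and*

$$\sum_{k<K}\mathbb E\|E_k\|^2\le\bar L(R+S),\qquad\mathbb E\,w_j\le\eta\Big(2+\frac SR\Big)\quad\text{for all }j. \tag{6.1}$$

**Proof.** Consider Scheme I. Clearly $\mathbb E\|E_k\|^2\le\sigma^2/B\le\eta^2$. The error in $\tilde h_j$ has three parts:

- the initial error, whose expected norm is at most $\eta$;
- a martingale whose $k$th increment has conditional second moment at most $\sigma^2\|d_k\|^2/b$;
- the errors of the Riemann sums for $\int_0^1\nabla h(x_k+td_k)^Td_k\,dt$, each of norm at most $L\|d_k\|^2/(2b)$.

Put $S_j=\bar L\sum_{k<jq}\mathbb E\|d_k\|^2$. Since $b\ge TB/q$ and $b\ge T$,

$$\mathbb E\,w_j\le\eta+\sqrt{\frac{\sigma^2S_j}{\bar Lb}}+\frac{S_j}{2b}\le\eta+\eta\sqrt{\frac{S_j}R}+\frac{\eta S_j}{2R}\le\eta\Big(2+\frac{S_j}R\Big).$$

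In Scheme II we have $\mathbb E\,w_j\le\eta$. Within epoch $j$, the errors $E_k$ form a martingale. By A2.4,

$$\mathbb E\|E_k\|^2\le\eta^2+\frac{L^2}q\sum_{i=jq}^{k-1}\mathbb E\|d_i\|^2 .$$

When we sum over $k$, each index $i$ occurs at most $q$ times. Together with $K\eta^2=\bar LR$, this proves (6.1) for both schemes.

Finiteness follows by induction on $k$. The error bounds at iteration $k$ involve only earlier steps. Also, $D$ grows at most linearly and $h$ at most quadratically. So if $\|d_i\|^2$, $p(c_i^+)$ and $\phi(x_{i+1})$ are integrable for $i<k$, then so are $\|D_k\|^2$ and $p(c_k)$. Now use

$$(\bar z-g_k)^Td_k\le\frac{\|\bar z-g_k\|^2}{M}+\frac M4\|d_k\|^2$$

in (5.3). It shows that the same three quantities are integrable for $i=k$. $\diamond$

The next lemma is the central estimate. It shows that the decrease of the merit function pays for all the resets, and that the carried estimate remains accurate on average.

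**Lemma 6.2** *Under either scheme,*

$$S\le R,\qquad\mathbb E\max_kp(c_k^+)\le13R,\qquad\mathbb E\sum_kN_k\le\frac{156\rho R}{\mu},$$

*and*

$$\mathbb E\|c_\iota^+-h(x_{\iota+1})\|\le5\eta .$$

**Proof.** Put $u_k=\|E_k\|\|d_k\|+\frac{\bar L}2\|d_k\|^2$. By A2.1,

$$f(x_{k+1})-f(x_k)\le g_k^Td_k+u_k,\qquad\|h(x_{k+1})-h(x_k)-A_k^Td_k\|\le u_k . \tag{6.2}$$

Since $u_k\le\|E_k\|^2/(2\bar L)+\bar L\|d_k\|^2$, Lemma 6.1 gives

$$\mathbb E\sum_ku_k\le\frac{R+3S}2,\qquad\mathbb E\sum_jw_j\le2R+S . \tag{6.3}$$

*Change during an iteration.* By (5.2),

$$\bar z^Td_k\le\rho\eta\|d_k\|\le\rho\Big(\frac{\eta^2}{2\bar L}+\frac{\bar L}2\|d_k\|^2\Big).$$

Adding (5.3) to the first inequality in (6.2), we find

$$\Psi(x_{k+1},c_k^+)+\frac M2\|d_k\|^2+\frac{\mu N_k}{12}\le\Psi(x_k,c_k)+u_k+\rho\Big(\frac{\eta^2}{2\bar L}+\frac{\bar L}2\|d_k\|^2\Big). \tag{6.4}$$

*Change at a reset.* Let $U_j$ be the sum of the $u_k$ over epoch $j$. For every $k$ in that epoch, the second inequality in (6.2) gives

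$$\|c_k^+-h(x_{k+1})\|\le w_j+U_j . \tag{6.5}$$

Therefore the reset that opens epoch $j+1$ moves $c$ by at most $w_j+U_j+w_{j+1}$. It raises $\Psi$ by at most $\rho$ times this amount.

*Summation.* Let $f_*=\inf_{x\ge0}f$. By Proposition 3.1 and (5.1),

$$\Psi(x_0,c_0)-f_*\le\Delta_0+\rho(h_0+w_0+\eta)\le\rho(2R+w_0).$$

Also $\Psi(x,c)-f_*\ge\rho p(c)$ for all $x>0$ and all $c$. Sum (6.4) and the reset bounds through iteration $k$, and divide by $\rho\ge1$. For every $k<K$ we obtain

$$p(c_k^+)+\sum_{i\le k}\Big(13\bar L\|d_i\|^2+\frac{\mu N_i}{12\rho}\Big)\le W, \tag{6.6}$$

where

$$W=\frac52R+2\sum_{j<T}w_j+2\sum_{i<K}u_i+\frac{\bar L}2\sum_{i<K}\|d_i\|^2 .$$

By (6.3), $\mathbb EW\le\frac{15}2R+\frac{11}2S$. Taking $k=K-1$ in (6.6) gives

$$13S\le\tfrac{15}2R+\tfrac{11}2S .$$

As $S$ is finite, it follows that $S\le R$, and hence $\mathbb EW\le13R$. The bounds on $p(c_k^+)$ and $\sum_kN_k$ now follow from (6.6).

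Finally, the epoch that contains $\iota$ is uniformly distributed. By (6.5) and (6.3),

$$\mathbb E\|c_\iota^+-h(x_{\iota+1})\|\le\frac{3R+2R}{T}=5\eta .\qquad\diamond$$

### 6.2 Global convergence theory

To measure how well the multiplier is aligned with the true constraint error, we use

$$\Gamma(x,y)=\max\{\rho,\|y\|\}\,\|h(x)\|-y^Th(x)\ \ge0 .$$

The following theorem needs no constraint qualification.

**Theorem 6.1** *Under either scheme, the output $(x,y,z)$ of Algorithm 5.1 satisfies $(x,z)>0$, $\|XZe-\mu e\|\le\mu/2$ and $x^Tz\le\frac32\rho\eta$. Moreover,*

$$\mathbb E\|\nabla_x\ell(x,y,z)\|\le34\rho\eta,\qquad\mathbb E\|h(x)\|\le18R,\qquad\mathbb E\,\Gamma(x,y)\le20\rho\eta .$$

**Proof.** The first assertions follow from (4.3) and (5.2). Write $c=c_\iota^+$ and $y=\rho c/p(c)+y'$. Since $p(c)\ge\eta$ and $\mu\le\rho\eta$, inequality (4.5) gives $\|y'\|\le\rho/2$. Thus $\|y\|\le\frac32\rho$ and $\sqrt{1+\|y\|^2}\le2\rho$.

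We have $\|D(x)-D_\iota\|\le\|E_\iota\|+\bar L\|d_\iota\|$. Hence, by (4.4),

$$\|\nabla_x\ell(x,y,z)\|\le2\rho\big(\|E_\iota\|+\bar L\|d_\iota\|\big)+26\rho\bar L\|d_\iota\|+\tfrac12\sqrt{M\mu}.$$

Lemmas 6.1 and 6.2, with (5.1) and (5.2), give

$$\mathbb E\,\bar L\|d_\iota\|\le\sqrt{\bar LS/K}\le\eta,\qquad\mathbb E\|E_\iota\|\le\sqrt2\,\eta,\qquad\sqrt{M\mu}\le\sqrt{26}\,\rho\eta .$$

The first bound follows, because $2(\sqrt2+1)+26+\frac12\sqrt{26}<34$.

By Lemma 6.2, $\mathbb E\|h(x)\|\le13R+5\eta\le18R$. This is the second bound.

For the third, note that $\max\{\rho,\|y\|\}\le\rho+\|y'\|$. By (3.1) and (4.5),

$$\max\{\rho,\|y\|\}\|c\|-y^Tc\le\rho\frac{\|c\|}{p(c)}\big(p(c)-\|c\|\big)+2\|y'\|\|c\|\le\rho\eta+\sqrt{\mu\rho\,p(c)} .$$

Replacing $c$ by $h(x)$ changes the left side by at most $3\rho\|c-h(x)\|$. Using Lemma 6.2, Jensen's inequality and $\mu\le\rho\eta^2/R$, we conclude that

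$$\mathbb E\,\Gamma(x,y)\le\rho\eta+\sqrt{13}\,\rho\eta+15\rho\eta\le20\rho\eta .\qquad\diamond$$

Regularity turns a small value of $\Gamma$ into a small constraint error.

**Lemma 6.3** *Assume A2.5, and let $\rho\ge16G/\nu$. Suppose that $(x,z)\ge0$, $\|h(x)\|\le r$ and $\|\nabla_x\ell(x,y,z)\|\le G$. Then*

$$a:=\min\Big\{\|h(x)\|,\ \frac{\nu^2}{8L}\Big\}\le\frac{2\big(\Gamma(x,y)+x^Tz\big)}{\rho}.$$

**Proof.** We may assume $a>0$. Put $\tau=2a/\nu$. Let $\bar x$ minimize $\|h(u)\|+\frac\nu2\|u-x\|$ over the points $u\ge0$ with $\|u-x\|\le\tau$. Then

$$\|h(\bar x)\|\le\|h(x)\|-\tfrac\nu2\|\bar x-x\|\le r .$$

Suppose that $h(\bar x)\ne0$ and $\|\bar x-x\|<\tau$. The first-order condition at $\bar x$ then gives $\zeta\ge0$ with $\bar x^T\zeta=0$ and

$$\Big\|\nabla h(\bar x)\frac{h(\bar x)}{\|h(\bar x)\|}-\zeta\Big\|\le\frac\nu2 .$$

This contradicts A2.5. So $h(\bar x)=0$ or $\|\bar x-x\|=\tau$. In both cases $\|h(\bar x)\|\le\|h(x)\|-a$.

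Put $\bar\rho=\max\{\rho,\|y\|\}$. By the definition of $\Gamma$,

$$y^T\big(h(x)-h(\bar x)\big)\ge\bar\rho a-\Gamma(x,y).$$

On the other hand, $\nabla h(x)y=\nabla_x\ell-\nabla f(x)+z$ and $z^T\bar x\ge0$. Therefore

$$y^T\big(h(x)-h(\bar x)\big)\le(\nabla h(x)y)^T(x-\bar x)+\tfrac12\bar\rho L\tau^2\le2G\tau+x^Tz+\tfrac12\bar\rho L\tau^2 .$$

Each of $2G\tau$ and $\frac12\bar\rho L\tau^2$ is at most $\bar\rho a/4$. Hence $\bar\rho a/2\le\Gamma(x,y)+x^Tz$. $\diamond$

**Theorem 6.2** (Upper bounds). *Assume A2.1–A2.3, and let $0<\epsilon\le\min\{L,\sigma,\Delta_0\}$. Consider either of the following cases.*

*(a) A2.5 holds, $h_0\le r/1000$, and $\epsilon\le\min\{G,\,2G\nu/L\}$. Put $\rho=\max\{1,\,16\kappa,\,1000\Delta_0/r\}$.*

*(b) No constraint qualification is assumed, and $h_0\le\epsilon/1000$. Put $\rho=1000\Delta_0/\epsilon$.*

*Run Algorithm 5.1 with $\eta=\epsilon/(500\rho)$. With probability at least 3/4, its output is an $\epsilon$-KKT point. Its cost is as follows.*

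1. *Scheme I uses $O(\rho^3\epsilon^{-4})$ derivative samples and $O(\rho^2\epsilon^{-2})$ value samples.*
2. *Under A2.4, Scheme II uses $O(\rho^2\epsilon^{-3})$ samples in all.*
3. *With $\mu=\bar\mu$, the expected number of linear systems solved is $O\big(\rho\epsilon^{-2}+(n+\|X_0^{-1}e\|)\epsilon^{-1}\big)$.*

*The implied constants depend only on $L$, $\sigma$ and an upper bound on $\Delta_0+\rho h_0$.*

**Proof.** We have $\eta\le\min\{L,\sigma,\Delta_0/\rho\}$. So rounding up at most doubles each of $q$, $T$ and $B$. In particular $R\le2(\Delta_0/\rho+h_0)$. This is at most $r/250$ in case (a), and at most $\epsilon/250$ in case (b).

Apply Markov's inequality, with failure probability 1/12, to each of the three expectations in Theorem 6.1. With probability at least 3/4,

$$\|\nabla_x\ell\|\le408\rho\eta\le\epsilon,\qquad\|h(x)\|\le216R,\qquad\Gamma(x,y)\le240\rho\eta .$$

We always have $x^Tz\le\frac32\rho\eta\le\epsilon$. This settles case (b).

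In case (a), Lemma 6.3 applies on the same event and gives

$$\min\Big\{\|h(x)\|,\ \frac{\nu^2}{8L}\Big\}\le483\eta<\frac\epsilon\rho\le\frac{\nu^2}{8L}.$$

The last inequality uses $\epsilon\le2G\nu/L$ and $\rho\ge16G/\nu$. Hence $\|h(x)\|<\epsilon/\rho\le\epsilon$.

For the cost, we have

$$T\le\frac{1000(\Delta_0+\rho h_0)}\epsilon,\qquad q\le\frac{1000\rho L}\epsilon,\qquad B\le\frac{5\cdot10^5\rho^2\sigma^2}{\epsilon^2}.$$

Inserting these bounds in the counts of Section 5.2 proves statements 1 and 2. The number of linear systems is $K+\sum_kN_k$. By Lemma 6.2, its expectation is at most

$$qT+156\,T\max\{q,T,n,\|X_0^{-1}e\|\},$$

which proves statement 3. $\diamond$

**Remark 6.1** If $r=\infty$, case (a) allows any positive starting point. For a fixed problem in case (a), $\bar\mu$ is of order $\epsilon^2$ as $\epsilon\to0$. With $\mu=\bar\mu$, a successful output therefore lies in a neighborhood (2.2) whose $\gamma$ does not depend on $\epsilon$.

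**Remark 6.2** The sample counts do not depend on $\mu$. Setting the smaller of $x_i$ and $z_i$ to zero, for each $i$, moves $(x,z)$ by at most $\sqrt{3n\mu/2}$. If $h$ is Lipschitz, a small enough $\mu$ thus yields a $2\epsilon$-KKT point with exact complementarity at the same sampling cost.

## 7 Lower bounds

We use the following result of Arjevani et al. [4, Theorem 3], in the probabilistic form that its proof establishes.

**Proposition 7.1** ([4]) *There are absolute constants $C_1,C_2>0$ with the following property. Let $\Delta',L',\sigma'>0$ and $0<\epsilon'\le C_2\sqrt{L'\Delta'}$. Then there are a dimension $d$ and a random function $F:\mathbb R^d\to\mathbb R$ with $L'$-Lipschitz gradient and $F(0)-\inf F\le\Delta'$. It has an oracle that returns exact values of $F$ and unbiased gradients of variance at most $\sigma'^2$, at two points per seed.*

*With probability at least 1/2, any randomized algorithm that makes at most $C_1\Delta'L'\sigma'^2\epsilon'^{-4}$ queries visits no point with $\|\nabla F\|\le\epsilon'$.*

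*The same statement holds with $C_1\Delta'L'\sigma'\epsilon'^{-3}$ queries for a function and an oracle whose sampled gradients are also mean-square $L'$-Lipschitz.*

Fix $L,\sigma,\Delta_0,G>0$. Let $\mathcal P_\infty$ be the class of problems, in all dimensions, that satisfy A2.1–A2.3 with $h_0=0$. For $1\le\kappa<\infty$, let $\mathcal P_\kappa$ be the subclass that also satisfies A2.5 with $r=\infty$ and $\nu=G/\kappa$.

The *sample complexity* of a class is the least budget of samples with which some randomized algorithm returns an $\epsilon$-KKT point with probability at least 3/4 on every member.

**Theorem 7.1** (Sample complexity). *There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\kappa\in[1,\infty]$, the sample complexity of $\mathcal P_\kappa$ is*

$$\Theta\big(\min\{\kappa,\epsilon^{-1}\}^3\epsilon^{-4}\big).$$

*For the members that also satisfy A2.4, it is*

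$$\Theta\big(\min\{\kappa,\epsilon^{-1}\}^2\epsilon^{-3}\big).$$

*The number $\epsilon_0$ and the implied constants depend only on $L,\sigma,\Delta_0,G$.*

**Proof.** For the upper bounds, use Theorem 6.2(a) if $\kappa\le2G^2/(L\epsilon)$, and Theorem 6.2(b) otherwise. In both cases $\rho=O(\min\{\kappa,\epsilon^{-1}\})$.

For the lower bounds, take $\epsilon\le\min\{\Delta_0/8,\,G/4\}$ and put

$$\kappa'=\min\Big\{\kappa,\frac{\Delta_0}{4\epsilon}\Big\}\ge1,\qquad\nu'=\frac G{\kappa'},\qquad t_0=\frac{\Delta_0}G .$$

Apply Proposition 7.1 with

$$\Delta'=\frac{\nu't_0}4=\frac{\Delta_0}{4\kappa'},\qquad L'=\frac L2,\qquad\sigma'=\frac\sigma2,\qquad\epsilon'=\frac{2\epsilon}{\kappa'} .$$

Since $\kappa'\ge1$, its hypothesis holds for all small $\epsilon$, uniformly in $\kappa$. Note also that $\epsilon\le\Delta'$.

In the variables $x=(t,u^+,u^-)\ge0$, with $u=u^+-u^-$, define

$$f(x)=Gt,\qquad h(x)=F(u)-F(0)-\nu'(t-t_0),\qquad x_0=(t_0,e,e).$$

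*The problem belongs to the class.* The oracle for $F$ supplies exact values of $h$, and unbiased samples of $\nabla h=(-\nu',\nabla F,-\nabla F)$. Assumptions A2.1–A2.3 hold with $h_0=0$. So does A2.4 when the oracle for $F$ is mean-square Lipschitz.

To check A2.5, consider the $t$-component of $\nabla h(x)h(x)-z$, which is $-\nu'h(x)-z_t$. If $t>0$, then $z_t=0$. If $t=0$, then $h(x)\ge\nu't_0-\Delta'>0$. In both cases the component has modulus at least $\nu'|h(x)|$, and $\nu'\ge G/\kappa$.

*An $\epsilon$-KKT point gives a small gradient of $F$.* At such a point,

$$\nu'(t-t_0)\ge-\Delta'-\epsilon\ge-\nu't_0/2 .$$

So $t\ge t_0/2$, and $z_t\le2\epsilon/t_0\le G/4$. From $|G-\nu'y-z_t|\le\epsilon\le G/4$ we get $y\ge\kappa'/2$.

The multipliers $z^+,z^-$ of $u^+,u^-$ are nonnegative. Comparing coordinates, we find

$$y^2\|\nabla F(u)\|^2\le\|y\nabla F(u)-z^+\|^2+\|y\nabla F(u)+z^-\|^2\le\epsilon^2 .$$

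Thus $\|\nabla F(u)\|\le\epsilon'$.

An algorithm for $\mathcal P_\kappa$ therefore yields an algorithm for $F$ that succeeds with probability at least 3/4. It needs two extra queries, one at $0$ and one at the output. By Proposition 7.1, the budget is at least of order $\Delta_0L\sigma^2\kappa'^3\epsilon^{-4}$. Under A2.4 it is at least of order $\Delta_0L\sigma\kappa'^2\epsilon^{-3}$. $\diamond$

The order $\epsilon^{-2}$ of the number of value samples in Scheme I cannot be improved either, once the start is allowed to be infeasible.

**Proposition 7.2** *Let $0<\epsilon<1/2$. There are two problems satisfying A2.1–A2.5, with $\nu=1$, $r=\infty$ and $h_0=2\epsilon$, that have the following property. An algorithm that returns an $\epsilon$-KKT point with probability at least 3/4 on both needs a budget of at least $\sigma^2/(16\epsilon^2)$ value samples, even with exact derivatives.*

**Proof.** Take $n=m=1$, $f=0$, $x_0=1$ and $h_\pm(x)=x-1\pm2\epsilon$. Add Gaussian noise of variance $\sigma^2$ to the values.

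The two problems have the same derivatives and disjoint sets of $\epsilon$-KKT points. So the two distributions of the output must be at total variation distance at least 1/2. With $N$ value samples, their Kullback–Leibler divergence is at most $8N\epsilon^2/\sigma^2$. By Pinsker's inequality, this divergence must be at least 1/2. $\diamond$

## 8 Summary and Concluding Remarks

We have determined the dimension-free sample complexity of smooth nonlinear programming from a strictly feasible start, jointly in the accuracy and the condition number. With fixed regularity constants, sampled constraints do not raise the order in $\epsilon$ above that of unconstrained minimization. With no constraint qualification, the order rises by exactly $\epsilon^{-3}$, or by $\epsilon^{-2}$ under mean-square smoothness. The method that attains these bounds measures progress with a carried estimate of the constraints. For a fixed regular problem, it keeps that estimate only as accurate as a neighborhood of the quasi-central path requires.

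The results have limits. The method solves linear systems, whereas several earlier methods need only matrix-vector products or allow nonsmooth data. Its parameters depend on the constants of the problem. The numerical constants are crude, and we report no computational experiments. We do not know whether $O(\epsilon^{-2})$ value samples and $O(\epsilon^{-3})$ derivative samples can be achieved together under A2.4.

## References

[1] A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. Proceedings of AISTATS, 2024.

[2] M. Argáez and R. A. Tapia. On the global convergence of a modified augmented Lagrangian linesearch interior point Newton method for nonlinear programming. TR95-29, Rice University, 1995, revised 1997.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. Proceedings of COLT, 2020.

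[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming 199 (2023) 165–214.

[5] D. Boob, Q. Deng and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. Mathematical Programming 197 (2023) 215–279.

[6] Y. Cui, Q. Shi, X. Wang and X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. Preprint, cited from memory.

[7] F. E. Curtis, X. Jiang and Q. Wang. Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization. Preprint, 2024.

[8] F. E. Curtis, M. J. O'Neill and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. Mathematical Programming 205 (2024) 431–483.

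[9] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. Journal of Optimization Theory and Applications 89 (1996) 507–541.

[10] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. Proceedings of NeurIPS, 2018.

[11] Y. Fang, J. Kim, S. Na, J. Demmel and J. Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230, 2026.

[12] S. Gratton and Ph. L. Toint. An objective-function-free algorithm for nonconvex stochastic optimization with deterministic equality and inequality constraints. arXiv:2603.29685, 2026.

[13] Z. Li, P.-Y. Chen, S. Liu, S. Lu and Y. Xu. Stochastic inexact augmented Lagrangian method for nonconvex expectation constrained optimization. Computational Optimization and Applications 87 (2024) 117–147.

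[14] W. Liu and Y. Xu. A single-loop SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. Preprint, 2025.

[15] Z. Lu, S. Mei and Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. Preprint, 2024.

[16] Y. Nesterov and A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia, 1994.

[17] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. Proceedings of ICML, 2017.

[18] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. SIAM Journal on Control and Optimization 59 (2021) 2301–2320.

[19] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. Computational Optimization and Applications 11 (1998) 253–275.

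[20] J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Mathematical Programming 195 (2022) 649–691.
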